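# The Price of Versatility: Exact Best-of-Both-Worlds Regret for Dueling and Structured Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A best-of-both-worlds algorithm has logarithmic regret on stochastic data and small regret against an adversary. We determine, instance by instance, the least stochastic regret that is compatible with the second guarantee. The result holds for a class of finite problems that contains dueling bandits, linear bandits, semi-bandits, feedback graphs and identifiable partial monitoring.

The answer is $c^\star(\theta)\log T$, where $c^\star(\theta)$ is the value of a testing problem. No algorithm with sublinear adversarial pseudo-regret does better on a generic instance. Conversely, any algorithm can be converted into one that attains this constant on all such instances, while its adversarial regret grows by only $O(\log^3T)$.

With $K$ arms, $c^\star$ exceeds the Graves–Lai constant of the purely stochastic problem by a factor of at most $(1+o(1))\log K$, and this factor is sharp. For dueling bandits we compute $c^\star$ in closed form. For linear bandits and linear preferences in dimension $d$, robustness can cost a factor $\Omega(d)$, so no best-of-both-worlds algorithm is instance-optimal in the classical sense.

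## 1 Introduction

A system that learns from user comparisons seldom knows whether its users' tastes are stable. This motivates *best-of-both-worlds* (BoBW) algorithms, which are safe when the data are adversarial and fast when they are stochastic (Bubeck and Slivkins, 2012; Auer and Chiang, 2016; Zimmert and Seldin, 2021). Saha and Gaillard (2022) gave such an algorithm for dueling bandits. Its pseudo-regret is $O(\sqrt{KT})$ in general, and $O(\sum_k\log T/\Delta_k)$ when there is a Condorcet winner with gaps $\Delta_k$. They also asked how preference learning connects to feedback graphs and partial monitoring.

Their stochastic bound is optimal for the hardest matrix with the given gaps, but it can be far from optimal on a particular matrix. The same is true of most BoBW results for structured problems. This paper asks how much of that loss is unavoidable.

**Related Works.** The purely stochastic theory is exact. The optimal regret on an instance $\theta$ is $c_{\rm GL}(\theta)\log T$, where $c_{\rm GL}$ is the value of a linear program (Lai and Robbins, 1985; Graves and Lai, 1997). Matching algorithms exist for dueling bandits (Komiyama et al., 2015a), partial monitoring (Komiyama et al., 2015b), linear bandits (Lattimore and Szepesvári, 2017) and general structures (Combes et al., 2017; Dong and Ma, 2023), under various regularity conditions. They have no adversarial guarantee.

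BoBW algorithms are known for semi-bandits (Zimmert et al., 2019), feedback graphs (Ito et al., 2022), partial monitoring (Tsuchiya et al., 2023), zero-sum games (Ito et al., 2025) and multi-dueling bandits (Akash et al., 2026). Their bounds are stated through gaps rather than $c_{\rm GL}$.

The closest results concern linear bandits. Lee et al. (2021) obtain the instance-optimal constant times $\log^2T$, and show that the square is needed for high-probability adversarial guarantees. The black-box reduction of Dann et al. (2023) has a single $\log T$, with a coefficient of order $d\log K/\Delta_{\min}$. A recent preprint (arXiv:2612.50118) studies whether the exact Lai–Robbins constant survives corruption in unstructured Gaussian bandits.

**Unresolved Question #1.** There is no counterpart of the Graves–Lai theorem for robust algorithms in structured problems.

> *What is the best stochastic regret of a robust algorithm, and does one algorithm achieve it on all instances?*

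**Unresolved Question #2.** Zimmert et al. (2019) asked, for semi-bandits, whether a BoBW algorithm can be instance-optimal. The question applies to every feedback structure.

> *How far above the Graves–Lai constant can robustness push the regret?*

**Unresolved Question #3.** Preference learning raises both issues.

> *What does robustness cost in dueling bandits, with and without linear structure?*

**Our Contributions.**

1. **The exact constant.** We define $c^\star(\theta)$, prove that it is a lower bound for every no-regret algorithm, and attain it by a black-box reduction (Theorem 3).
2. **The price of robustness.** Always $c_{\rm GL}\le c^\star\le(1+o(1))\log K\cdot c_{\rm GL}$ (Theorem 4). The factor is optimal, including its leading constant (Theorem 5).
3. **Dueling bandits.** We give $c^\star$ in closed form. It follows that the algorithm of Saha and Gaillard is order-optimal on *every* Condorcet instance among robust algorithms (Corollary 6).
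4. **Linear rewards and preferences.** We obtain the instance-optimal constant up to $\log K$, with a single $\log T$ (Corollary 7). We also give instances where $d/\Delta$ suffices without robustness and $d^2/\Delta$ is necessary with it (Theorem 8).

Like the Graves–Lai theorem, the stochastic guarantees are asymptotic. We make no claim of computational efficiency.

## 2 Problem Formulation

**Notations.** Logarithms are natural, $[K]=\{1,\dots,K\}$, and $\mathcal P(\mathcal Z)$ is the set of distributions on $\mathcal Z$. We write $\mathrm{kl}$ for the Bernoulli relative entropy and set $0\cdot\infty=0$.

**Setup.** A *problem* has finite sets of decisions $\mathcal D$, outcomes $\mathcal Z$ and observations $\mathcal O$. A subset $[K]\subseteq\mathcal D$ of *arms*, $K\ge2$, serves as the benchmark. Playing $b$ under outcome $z$ produces an observation with known law $M_b(z)$. It incurs regret $r(k,b,z)\in[-1,1]$ against arm $k$, where the function $r$ is known and $r(k,k,z)=0$. We extend $M_b$ and $r$ linearly to $\mathcal P(\mathcal Z)$ and assume the following.

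* **(A1)** Some $\lambda_0\in\mathcal P(\mathcal Z)$ has $r(k,b,\lambda_0)=0$ for all $k,b$.
* **(A2)** If $M_b(\lambda)=M_b(\lambda')$ for all $b$, then $r(\cdot,\cdot,\lambda)=r(\cdot,\cdot,\lambda')$.

In dueling bandits, $z$ is a tournament with $z_{kk}=1/2$. The decision $(i,j)$ reveals $z_{ij}$, arm $k$ is the pair $(k,k)$, and $r(k,(i,j),z)=(z_{ki}+z_{kj}-1)/2$. In partial monitoring, every decision is an arm and $r$ is a difference of losses. This includes semi-bandits and observable feedback graphs with binary losses, where (A1) holds with all losses zero.

In round $t$, the adversary picks $z_t$ and the learner simultaneously picks $b_t$. The learner then sees $o_t\sim M_{b_t}(z_t)$. Both may randomize and use the past. Algorithms do not know the horizon.

**Objective.** The adversarial pseudo-regret is
$$R^{\rm adv}_T=\sup_{\text{adversaries}}\ \max_{k\in[K]}\ \mathbb E\sum_{t\le T}r(k,b_t,z_t).$$
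An algorithm is *no-regret* if $R_T^{\rm adv}=o(T)$.

In a stochastic instance the $z_t$ are i.i.d. with law $\theta$. We call $\theta$ *strict*, with *winner* $k^*$, if
$$\Delta_b:=r(k^*,b,\theta)>0\quad\text{for all decisions }b\ne k^*,\qquad r(k,k^*,\theta)<0\quad\text{for all arms }k\ne k^*.$$
The stochastic regret is $R_T(\theta)=\mathbb E_\theta\sum_{t\le T}\Delta_{b_t}$. A round with $b_t\neq k^*$ is a *probe*.

Write $r_k(\cdot)=r(k,k^*,\cdot)$. Arm $k$ is a *rival* of $k^*$ if $r_k(z)>0$ for some $z$. For a rival $k$, let
$$\mathrm{Alt}_k=\{\lambda\in\mathcal P(\mathcal Z): M_{k^*}(\lambda)=M_{k^*}(\theta),\ r_k(\lambda)\ge0\}.$$
For a set $S$ of rivals, let
$$c(S)=\inf\Big\{\sum_b\eta_b\Delta_b:\ \eta\ge0,\ \sum_b\eta_b\,\mathrm{KL}(M_b(\theta)\|M_b(\lambda))\ge1\ \ \forall\lambda\in\bigcup_{k\in S}\mathrm{Alt}_k\Big\}.\tag{1}$$
This is finite by (A2) and compactness. The *Graves–Lai constant* $c_{\rm GL}(\theta)$ is the value for the set of all rivals.

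Let $g_k(\theta)=\max\{r_k(\lambda):M_{k^*}(\lambda)=M_{k^*}(\theta)\}$. A strict $\theta$ is *regular* if $g_k(\theta)\ne0$ for every rival. Each $g_k$ is concave and somewhere positive, so its zeros lie on the boundary of a convex set. Almost every strict instance is therefore regular.

## 3 Warm-Up: A Single Rival

The next lemma turns program (1) into bets.

**Lemma 1.** *Let $\theta$ be strict, $S$ a set of rivals, and $\delta>0$. There are $p\in\mathcal P(\mathcal D)$ and $\kappa>0$ with $\sum_bp_b\Delta_b\le(c(S)+\delta)\kappa$, and for each $k\in S$ a function $e_k:\mathcal D\times\mathcal O\to(0,\infty)$ and a number $\mu_k>0$, such that for $b\sim p$,*
$$\mathbb E_\theta\log e_k(b,o)\ge\kappa,\qquad \mathbb E_z\,e_k(b,o)+\mu_kr_k(z)\le1\quad\text{for all }z\in\mathcal Z.\tag{2}$$

The proof is in Appendix A. The function $e_k$ is essentially the growth-optimal e-value given by reverse information projection (Grünwald et al., 2024).

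**Main Ideas.** Suppose there is one rival $k$, and let the learner hold a wealth $X$. With probability $1/X$ it draws $b\sim p$ and multiplies $X$ by $e_k(b,o)$. Otherwise it plays $k^*$.

Under $\theta$, the wealth reaches $T$ after about $\log T/\kappa$ draws, which cost about $c_{\rm GL}\log T$. Under any outcome $z$, the expected change of $X$ in one round is at most $-\mu_kr_k(z)$. So the regret of playing $k^*$ is paid out of $X/\mu_k$, and the initial wealth bounds it.

With several rivals, one probing rate must serve several wealths and has to follow the smallest. This is where the price of robustness arises.

Sampling inversely to the evidence resembles the MED policy of Honda and Takemura (2011). Treating accumulated negative regret as a budget goes back to Bubeck and Slivkins (2012) and Auer and Chiang (2016).

## 4 Reduction from Regret Minimization to Audits

An *experiment* lasts $\tau$ rounds, where $1\le\tau\le n$ is a stopping time. It may start from a random seed. In round $t$ it has a weight $w_t>0$ determined by the past, and it chooses $b_t$ by a fresh random draw. At the end it outputs a number $G>0$. All random draws have finitely many values. The adversary sees the seed and everything from earlier rounds.

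**Definition 1.** An experiment is an *audit* of $k^*$ if for each rival $k$ there is $\mu_k>0$ such that, against every adversary,
$$\mathbb E\Big[G+\mu_k\sum_{t\le\tau}w_t\,r_k(z_t)\Big]\le1.\tag{3}$$
Put $\mathrm{cost}(\theta)=\mathbb E_\theta\sum_{t\le\tau}r(k^*,b_t,\theta)$ and $\mathrm{gr}(\theta)=\mathbb E_\theta\log G$. For a strict $\theta$, define
$$c^\star(\theta)=\inf\Big\{\frac{\mathrm{cost}(\theta)}{\mathrm{gr}(\theta)}:\ \text{audits of the winner of }\theta\text{ with }\mathrm{gr}(\theta)>0\Big\}.$$

Thus $c^\star$ is the least cost per unit of evidence, for tests that also account for the regret accumulated while they run.

To run an audit *at pace $X$*, toss a coin in every real round with success probability $1/(Xw)$, where $w$ is the weight of the next audit round. On success, carry out that audit round. Otherwise the round is *idle*: play $k^*$ and discard the observation.

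**Theorem 2.** *Suppose $Xw\ge1$ for all weights $w$ of the audit. For every rival $k$ and every adversary, a run at pace $X$ satisfies*
$$\mathbb E\Big[\frac{XG}{\mu_k}+\sum_{t\in\text{run}}r_k(z_t)\Big]\le\frac X{\mu_k}.$$
*Under an i.i.d. law $\theta$, the non-idle rounds have the same law as the audit itself.*

*Proof.* The run has finite expected length. Given the past, the coin is independent of $z_t$. Hence
$$\mathbb E\sum_{t\in\text{run}}r_k(z_t)=X\,\mathbb E\sum_{t\text{ non-idle}}w_t\,r_k(z_t).$$
The outcomes of the non-idle rounds can be produced by an adversary for the audit that simulates the coins and the idle rounds. Apply (3) to this adversary and multiply by $X/\mu_k$. The last claim follows from independence. ∎

## 5 Best-of-Both-Worlds with the Optimal Constant

For each arm, the pairs $(\mathrm{cost},\mathrm{gr})$ of its audits are continuous functions on $\mathcal P(\mathcal Z)$. By separability we can fix a countable list of audits whose pairs are dense among them in the uniform norm. The infimum over this list is still $c^\star(\theta)$.

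The *size* of a listed audit is the largest of its index, its length bound $n$, and all values of $|\log w_t|$, $|\log G|$ and $|\log\mu_k|$. Let $X_j=e^{j^3}$ and $h_j=(j+1)^3-j^3$.

> **Algorithm 1.** Input: any algorithm $\mathcal B$.
>
> For $i=|\mathcal D|,|\mathcal D|+1,\dots$, run $\mathcal B$ for $2^i$ further rounds, showing it only its own rounds. Then make an *attempt*: run stages $j=j_i,j_i+1,\dots$, where $j_i=1+\lceil(\log i)^{1/4}\rceil$, until one fails.
>
> **Stage $j$**, with $s=\log j$:
>
> 1. Play each decision $j$ times, obtaining empirical laws $\hat M_b$. Let $\hat\theta$ minimize $\max_b\|M_b(\hat\theta)-\hat M_b\|_1$. Fail if $\hat\theta$ is not strict, or if its winner, the *leader*, differs from the previous leader in this attempt.
> 2. Among listed audits of the leader with size at most $s$ and $\mathrm{gr}(\hat\theta)\ge1/s$, choose one minimizing $\mathrm{cost}(\hat\theta)/\mathrm{gr}(\hat\theta)$. Fail if there is none. Set $m=\lceil(1+1/s)h_j/\mathrm{gr}(\hat\theta)\rceil$.
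> 3. Set $X=X_j$. Repeat $m$ times: run the audit at pace $X$, set $X\leftarrow XG$, and fail if $X<j$.
> 4. Succeed if $X\ge(j+1)^2X_{j+1}$. Otherwise fail.

**Theorem 3.** *Consider any problem satisfying (A1) and (A2).*

*(a) For a universal constant $C$, every $\mathcal B$ and every $T\ge2$, Algorithm 1 satisfies*
$$R_T^{\rm adv}\le R_T^{\rm adv}(\mathcal B)+C\log^3T.$$
*For every strict $\theta$, it also satisfies $\limsup_{T}R_T(\theta)/\log T\le c^\star(\theta)$.*

*(b) For every regular $\theta$, every no-regret algorithm satisfies $\liminf_TR_T(\theta)/\log T\ge c^\star(\theta)$.*

The proofs are in Appendices B and C.

**Remark 1.** Part (b) applies even to an algorithm designed for the single instance $\theta$, with an arbitrarily poor $o(T)$ guarantee. So on regular instances, neither ignorance of $\theta$ nor the demand for a minimax adversarial rate changes the constant.

We next compare $c^\star$ with the explicit program (1).

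**Theorem 4.** *There are numbers $\rho_K\le4\log(2eK)$, with $\rho_K=\log K+O(\log\log K)$, such that in every problem and at every strict $\theta$,*
$$c_{\rm GL}(\theta)\ \le\ c^\star(\theta)\ \le\ \min\Big\{\rho_K\,c_{\rm GL}(\theta),\ \sum_{k\text{ rival}}c(\{k\})\Big\}.$$

**Theorem 5.** *For every $K\ge3$ and $\delta>0$ there are a partial monitoring problem with $K$ arms and a regular $\theta$ with $c_{\rm GL}(\theta)>0$, such that every no-regret algorithm has*
$$\liminf_T\frac{R_T(\theta)}{\log T}\ge\Big(1+\frac12+\dots+\frac1{K-2}-\delta\Big)c_{\rm GL}(\theta).$$
*This holds even if sublinear regret is required only against oblivious adversaries.*

The proofs are in Appendices D and E. Together they show that the worst-case price of robustness is $(1+o(1))\log K$.

## 6 Improvements Over Existing Best-of-Both-Worlds Results

### 6.1 Dueling Bandits with a Condorcet Winner

Let the preference matrix $P$ have Condorcet winner $k^*$ and gaps $\Delta_k=P(k^*,k)-1/2$.

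**Corollary 6.** *Every no-regret dueling algorithm has $\liminf_TR_T(P)/\log T\ge c^\star(P)$, where*
$$c^\star(P)=\sum_{k\ne k^*}\frac{\Delta_k}{2\,\mathrm{kl}(\frac12+\Delta_k,\frac12)}.$$
*One algorithm attains this constant for all such $P$ and has $R_T^{\rm adv}=O(\sqrt{KT})$.*

*Proof.* The duel $(k^*,k^*)$ reveals nothing. So $g_k=1/2$, the instance is regular, and $\mathrm{Alt}_k$ consists of all matrices in which $k$ ties or beats $k^*$.

Consider the alternative that changes only the comparison of $k^*$ and $k$, to $1/2$. It forces mass $1/\mathrm{kl}(\frac12+\Delta_k,\frac12)$ on that duel, whose gap is $\Delta_k/2$. This mass also suffices for all of $\mathrm{Alt}_k$. Thus $c_{\rm GL}=\sum_kc(\{k\})$, and both equal the displayed sum. Apply Theorems 4 and 3, with the algorithm of Saha and Gaillard (2022) as $\mathcal B$. ∎

Each summand lies between $1/(8\Delta_k)$ and $1/(4\Delta_k)$. The rate $\sum_k\log T/\Delta_k$ is therefore necessary on every matrix once robustness is required.

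It is not necessary when a Condorcet winner is promised. The optimal constant is then
$$\sum_{k\neq k^*}\ \min_{j:P(j,k)>1/2}\frac{\Delta_k+\Delta_j}{2\,\mathrm{kl}(P(j,k),\frac12)}$$
(Komiyama et al., 2015a). Take three arms with $\Delta_2=1/4$, $\Delta_3=\varepsilon$ and $P(2,3)=3/4$. As $\varepsilon\to0$ this constant stays bounded, while $c^\star\ge1/(8\varepsilon)$. There is no conflict with Theorem 4, since program (1) also allows alternatives that have no Condorcet winner.

### 6.2 Linear Rewards and Linear Preferences

Let the arms be $K$ vectors spanning $\mathbb R^d$. Arm $x$ gives a Bernoulli reward with mean $\langle x,\lambda\rangle$, where $\lambda$ ranges over the polytope on which all means lie in $[0,1]$. The outcomes are the vertices of this polytope, and we identify a distribution over them with its mean. Rewards in $[0,1]$ reduce to this case by randomized rounding.

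For unit-variance Gaussian noise, the optimal stochastic constant is (Lattimore and Szepesvári, 2017)
$$c_{\rm LS}(\theta)=\inf\Big\{\sum_x\eta_x\Delta_x:\ \eta\geq 0,\ \|x\|^2_{(\sum_y\eta_yyy^\top)^{-1}}\le\Delta_x^2/2\ \ \forall x\ne x^*\Big\}.$$

**Corollary 7.** *One algorithm has $R_T^{\rm adv}=O(\sqrt{dT\log K})$ and, on every instance with a unique best arm,*
$$\limsup_TR_T(\theta)/\log T\le\log(2eK)\,c_{\rm LS}(\theta).$$

*Proof.* Let $\eta$ be feasible for $c_{\rm LS}$ and let $\lambda\in\mathrm{Alt}_x$. Then $\langle x,\lambda-\theta\rangle\ge\Delta_x$, so $\sum_y\eta_y\langle y,\lambda-\theta\rangle^2\ge2$ by Cauchy–Schwarz. Pinsker's inequality gives $c_{\rm GL}\le c_{\rm LS}/4$. Apply Theorems 3 and 4, taking for $\mathcal B$ the $O(\sqrt{dT\log K})$ algorithm of Bubeck et al. (2012) with the doubling trick. ∎

The factor $\log K$ cannot be removed. The next result also covers *linear dueling*, in which $x$ beats $y$ with probability $(1+\langle x-y,\lambda\rangle)/2$.

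**Theorem 8.** *For every $d\geq 1$ and $0<\Delta\le1/128$ there is an instance with $2^d+1$ arms in $\mathbb R^{d+1}$ such that $c_{\rm LS}$ and $c_{\rm GL}$ are $O(d/\Delta)$, but every no-regret algorithm has*
$$\liminf_TR_T(\theta)/\log T=\Omega(d^2/\Delta).$$
*The same bounds on $c_{\rm GL}$ and on the regret hold for linear dueling.*

The proof is in Appendix E. In particular, the coefficient $d\log K/\Delta_{\min}$ of Dann et al. (2023) is of the right order on these instances when the adversary is adaptive.

## 7 Discussions

Robustness replaces the Graves–Lai constant by $c^\star$. The two agree when rivals must be tested separately, as in unstructured dueling bandits. They can differ by a factor of $\log K$, and asymptotically no more, when one observation carries information about many rivals.

**Future Works.** Our $o(\log T)$ term depends on the instance and is not quantified, so efficient finite-time versions remain to be found. Theorems 3(b) and 8 use adaptive adversaries. Against oblivious ones the optimal constant may be smaller, although Theorem 5 shows that the worst-case price is the same. Instances with several optimal arms are also left open.

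# Supplementary Material

## A Proof of Lemma 1

Choose $\eta$ with cost at most $c(S)+\delta$ that satisfies the constraints of (1) strictly. Let $\Lambda_k=\{\lambda:r_k(\lambda)\ge0\}$.

Increasing $\eta_{k^*}$ costs nothing. As it increases, the sets on which $\sum_b\eta_b\mathrm{KL}(M_b(\theta)\|M_b(\lambda))>1$ grow and cover $\Lambda_k$. They are open, by lower semicontinuity. By compactness, a finite $\eta_{k^*}>0$ makes this inequality hold on all of $\Lambda_k$, for every $k\in S$.

Set $\kappa=1/\sum_b\eta_b$ and $p=\kappa\eta$. Let $Q_\lambda$ be the law of $(b,o)$ when $b\sim p$ and $z\sim\lambda$. Let $\lambda_k$ minimize $\mathrm{KL}(Q_\theta\|Q_\lambda)$ over $\Lambda_k$. The minimum exceeds $\kappa$. It is finite because $k$ is a rival, so $\Lambda_k$ contains a mixture with positive weight on $\theta$.

Define $e=Q_\theta/Q_{\lambda_k}$ on the support of $Q_\theta$, and $e=0$ elsewhere. Then $\mathbb E_\theta\log e>\kappa$. First-order optimality of $\lambda_k$ gives $\mathbb E_\lambda e\le1$ for all $\lambda\in\Lambda_k$.

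By linear programming duality there is $\mu\ge0$ with $\mathbb E_ze+\mu r_k(z)\le1$ for all $z$. Jensen's inequality gives $\mathbb E_\theta e>1$, so $\mu>0$. Take $e_k=(1-\varepsilon)e+\varepsilon$ and $\mu_k=(1-\varepsilon)\mu$ with $\varepsilon>0$ small. ∎

## B Regret Analysis of Algorithm 1

In stage $j$, all of $w_t$, $G$ and $\mu_k$ lie in $[1/j,j]$. Every run has $X\ge j$, so Theorem 2 applies. The stage has at most $|\mathcal D|j+ms=|\mathcal D|j+O(j^3)$ non-idle rounds, counting those of step 1.

Let $J=\lceil(\log T)^{1/3}\rceil+1$. An attempt that begins by time $T$ has $|\mathcal D|\le i\le\log_2T$ and $j_i\le J$.

For the attempt to reach a stage $j>J$ by time $T$, the first audit round of stage $j-1$ must occur within $T$ coin tosses. Since $T\le X_{j-2}$,
$$\Pr(\text{the attempt reaches stage }j\text{ by time }T)\le Tj/X_{j-1}\le j\,e^{-h_{j-2}}\qquad(j>J).\tag{4}$$
This holds conditionally on the start of the attempt.

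**Adversarial regime.** Fix an arm $k$. Let the adversary play $\lambda_0$ after round $T$, and run the current stage to its end. By (A1), this does not change the expected regret.

From the viewpoint of $\mathcal B$, the rest of the system is an adversary. That adversary plays $\lambda_0$ after at most $T$ of $\mathcal B$'s rounds. So these rounds contribute at most $R_T^{\rm adv}(\mathcal B)$.

Consider an attempt with leader $k^*$. Let $\Sigma_j$ be the sum of $r(k,k^*,z_t)$ over step 3 of stage $j$. The regret of that stage is at most $\Sigma_j$ plus twice its number of non-idle rounds.

If $k$ is not a rival of $k^*$, then $\Sigma_j\le0$. Otherwise put $B_j=jX_j$. Step 3 starts with $X/\mu_k\le B_j$, and a successful stage ends with $X/\mu_k\ge B_{j+1}$. Applying Theorem 2 to each run gives
$$\mathbb E\big[\Sigma_j+B_{j+1}\mathbf 1\{\text{stage }j\text{ succeeds}\}\mid\text{past}\big]\le B_j.$$
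Summing over the stages begun by time $T$, the terms telescope to
$$\mathbb E\sum_j\Sigma_j\le B_{j_i}=O(i).$$

By (4), the expected number of non-idle rounds in these stages is $O(|\mathcal D|J^2+J^4)=O(\log^2T)$. There are at most $\log_2T$ attempts, so together they contribute $O(\log^3T)$.

**Stochastic regime.** Fix a strict $\theta$. From here on, constants depend on the problem and on $\theta$. Call an execution of stage $j$ *accurate* if $\|\hat M_b-M_b(\theta)\|_1\le j^{-1/4}$ for all $b$. By Hoeffding's inequality, this fails with probability $e^{-\Omega(\sqrt j)}$.

Consider an accurate execution with $j$ large. Then $\|M_b(\hat\theta)-M_b(\theta)\|_1\le2j^{-1/4}$ for all $b$. By (A2) and linearity, $r(\cdot,\cdot,\hat\theta)-r(\cdot,\cdot,\theta)=O(j^{-1/4})$. Hence $\hat\theta$ is strict and has the true winner. For audits of size at most $s$, both $\mathrm{cost}$ and $\mathrm{gr}$ change by $O(s^2j^{-1/4})$ between $\hat\theta$ and $\theta$.

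Every fixed listed audit with $\mathrm{gr}(\theta)>0$ is eventually eligible in step 2. Such audits exist, since $c^\star(\theta)<\infty$ by Theorem 4. The chosen audit has $\mathrm{gr}(\hat\theta)\ge1/s$ and $s=\log j$, so uniformly over accurate executions,
$$m\cdot\mathrm{cost}(\theta)\le(c^\star(\theta)+o(1))h_j,\qquad m\cdot\mathrm{gr}(\theta)\ge\Big(1+\frac1{2s}\Big)h_j.\tag{5}$$

The $m=O(sj^2)$ values of $\log G$ are i.i.d. and bounded by $s$. By Hoeffding's maximal inequality, with probability $1-e^{-\Omega(j^2/s^5)}$ no partial sum falls more than $h_j/(4s)$ below its mean. In that case $X$ stays above $X_je^{-h_j}\ge j$. It ends above $X_{j+1}e^{h_j/(4s)}\ge(j+1)^2X_{j+1}$, so steps 3 and 4 succeed.

These error probabilities are summable in $j$. So there are numbers $q_j\to0$ with two properties, each conditional on the past.

* An attempt that starts at stage $j$ continues forever with probability at least $1-q_j$.
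* The same holds for an attempt that reaches step 3 in an accurate execution of stage $j$.

Let $I$ be the index of the last attempt. Since $j_i\to\infty$, the first property gives $\mathbb E\,2^I<\infty$. Hence the rounds of $\mathcal B$ cost $O(1)$ in total.

By the second property, step 3 of stage $j$ is executed accurately at most $1/(1-q_j)$ times in expectation, over all attempts. Step 1 and the inaccurate executions of stage $j$ cost at most
$$\mathbb E[I]\cdot O\big(j+j^3e^{-\Omega(\sqrt j)}\big)=o(h_j).$$
With (5), all executions of stage $j$ together cost at most $(c^\star(\theta)+o(1))h_j$ in expectation. For each fixed $j$ this cost is finite.

By (4), the stages $j>J$ contribute $O(1)$ up to time $T$. Finally, $\sum_{j\le J}h_j=(1+o(1))\log T$. This proves Theorem 3(a). ∎

## C Proof of the Lower Bound in Theorem 3

Fix a regular $\theta$ and a no-regret algorithm, viewed as a map from histories to distributions on $\mathcal D$. Suppose $c=\liminf_TR_T(\theta)/\log T$ is finite. We extract an audit whose ratio is close to $c$. Fix $\delta\in(0,1/2)$, and put $c'=(1+\delta)c\log2+\delta$ and $\Delta_{\min}=\min_{b\ne k^*}\Delta_b$.

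**Step 1: a cheap window.** Let $y_j$ be the expected regret under $\theta$ in the rounds $(2^j,2^{j+1}]$. Then $\liminf_n\frac1n\sum_{j<n}y_j\le c\log2$. By averaging, for every fixed $J\ge1$ there are arbitrarily large $j$ with
$$\frac1J\sum_{i=j-J}^{j-1}y_i+\delta y_j\le c'.\tag{6}$$
Set $t_0=2^{j-J}$, $t_1=2^j$ and $m=\lceil2c'/(\delta^2\Delta_{\min})\rceil$.

Call a history of length $t_1$ *quiet* if, continuing from it under $\theta$, the algorithm makes at most $m$ probes in $(t_1,2t_1]$ with probability at least $1/2$. By (6), the expected number of these probes is at most $c'/(\delta\Delta_{\min})$. By Markov's inequality, the history is quiet with $\theta$-probability at least $1-\delta$.

**Step 2: rivals with $g_k(\theta)>0$.** Let $V_k(t)$ be the largest expected regret against $k$ that an adversary can inflict in rounds $(t,2t_1]$, given the history at time $t$. By (A1), $V_k\ge0$. By dynamic programming, $V_k(t)+\sum_{u\le t}r(k,b_u,z_u)$ is a supermartingale under every adversary.

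Consider the adversary that plays $\theta$ until $t_0$ and optimally afterwards. For fixed $J$ and large $j$, it shows that
$$\mathbb E_\theta V_k(t_0)\le R^{\rm adv}_{2t_1}+t_0\le2t_0.\tag{7}$$

Choose $\lambda$ with $M_{k^*}(\lambda)=M_{k^*}(\theta)$ and $r_k(\lambda)>0$. After mixing in a little of $\theta$, we may assume $\lambda\ge\gamma\theta$ for some $\gamma\in(0,1)$.

From a quiet history, let the adversary play $\lambda$ until the $(m+1)$-st probe, and $\lambda_0$ afterwards. A continuation with at most $m$ probes is at least $\gamma^m$ times as likely as under $\theta$. Each play of $k^*$ against $\lambda$ has expected regret $r_k(\lambda)$, and each probe has regret at least $-1$. So on quiet histories, for large $j$,
$$V_k(t_1)\ge\tfrac12\gamma^m(t_1-m)\,r_k(\lambda)-(m+1)\ge at_1.\tag{8}$$
Here $a>0$ can be chosen independently of $k$, $J$ and $j$.

**Step 3: rivals with $g_k(\theta)<0$.** Duality for the linear program defining $g_k$ gives $f_k:\mathcal O\to\mathbb R$ with
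$$r_k(z)\le\langle f_k,M_{k^*}(z)\rangle\ \text{ for all }z,\qquad\langle f_k,M_{k^*}(\theta)\rangle=g_k(\theta).$$
Let $S_k(t)=\sum_{t_0<u\le t}f_k(o_u)\mathbf 1\{b_u=k^*\}$. Decrease $a$ so that $a\le|g_k(\theta)|/4$ for all these rivals. By regularity, Steps 2 and 3 cover every rival.

**Step 4: the audit.** The seed is a simulated history of $t_0$ rounds under $\theta$. From there, follow the algorithm, with all weights equal to one. Keep the algorithm's numbering of rounds. Stop at the earliest time $\tau$ at which one of the following happens: round $t_1$ ends, $t_0$ new probes have been made, or some $S_k$ exceeds $t_0$.

The experiment *passes* if $\tau=t_1$, the history is quiet, and $S_k(t_1)\le-at_1$ for all rivals of Step 3. We claim that for every rival $k$ and every adversary,
$$\mathbb E\Big[at_1\mathbf 1\{\text{pass}\}+\sum_{t_0<u\le\tau}r_k(z_u)\Big]\le4t_0.\tag{9}$$

For a rival of Step 2, (8) gives $at_1\mathbf 1\{\text{pass}\}\le V_k(\tau)$. There are at most $t_0$ probes, so $\sum r_k(z_u)\le\sum r(k,b_u,z_u)+2t_0$. Optional stopping and (7) give (9).

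For a rival of Step 3, we have $\mathbb E\sum r_k(z_u)\le\mathbb ES_k(\tau)+t_0$. Also $at_1\mathbf 1\{\text{pass}\}+S_k(\tau)\le t_0+\|f_k\|_\infty\le2t_0$ for large $j$. This again gives (9).

By (9), the output
$$G=\frac12+\frac{at_1}{8t_0}\mathbf 1\{\text{pass}\}$$
defines an audit with $\mu_k=1/(8t_0)$.

**Step 5: its ratio.** By (6), $\mathrm{cost}(\theta)\le Jc'$, and the expected number of probes in $(t_0,t_1]$ stays bounded as $j\to\infty$.

Under $\theta$, along the plays of $k^*$, each $S_k$ is a random walk with bounded steps and drift at most $-4a$. The window contains at least $t_1/2$ rounds. By the strong law of large numbers and Step 1, the audit passes with probability at least $1-2\delta$ for large $j$. So for large $J$,
$$c^\star(\theta)\le\frac{Jc'}{(1-2\delta)\log(a2^J/8)-\log2}.$$
Let $J\to\infty$ and then $\delta\to0$ to obtain $c^\star(\theta)\le c$. ∎

## D Proof of Theorem 4

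If there are no rivals, all three quantities are zero. So assume there is at least one.

**Lower bound.** Take an audit with $\mathrm{gr}(\theta)>0$, and let $N_b$ count its plays of $b$. For $\lambda\in\mathrm{Alt}_k$, applying (3) to i.i.d. outcomes with law $\lambda$ gives $\mathbb E_\lambda G\le1$. The Donsker–Varadhan inequality and the chain rule yield
$$\mathrm{gr}(\theta)\le\sum_b\mathbb E_\theta[N_b]\,\mathrm{KL}(M_b(\theta)\|M_b(\lambda)).$$
So $\eta_b=\mathbb E_\theta[N_b]/\mathrm{gr}(\theta)$ is feasible in (1), and $c_{\rm GL}\le c^\star$.

**A common form for the upper bounds.** Both constructions keep a wealth $Y_k>0$ for each rival, starting at $1$. They use weights $w\le\min_kY_k$, and their updates satisfy
$$\mathbb E[Y_k'-Y_k\mid\text{past},z]=w(\mathbb E_ze_k-1)\le-\mu_kw\,r_k(z).\tag{10}$$
For a large integer $\ell$, stop when $\min_kY_k\ge e^\ell$ or after $\ell^2$ rounds. Output $G=(1+\min_kY_k)/2$. By (10), this is an audit with multipliers $\mu_k/2$.

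If $\mathbb E_\theta\tau=O(\ell)$, the round limit is reached with probability $O(1/\ell)$. Since $G\ge1/2$, we then have $\mathrm{gr}(\theta)\ge\ell-O(1)$. It remains to bound the length and the cost.

**Testing rivals separately.** Apply Lemma 1 to each set $\{k\}$, obtaining $p_k,\kappa_k,e_k,\mu_k$. Let $w=(\sum_k1/Y_k)^{-1}$. Select rival $k$ with probability $w/Y_k$, draw $b\sim p_k$, and multiply $Y_k$ by $e_k(b,o)$. Then (10) holds.

Every weight used is below $e^\ell$, so the equality in (10) gives $\mathbb E_\theta Y_k(\tau)=O(\ell^2e^\ell)$. If $N_k$ counts the selections of $k$, then Wald's identity and Jensen's inequality give
$$\kappa_k\,\mathbb E_\theta N_k\le\mathbb E_\theta\log Y_k(\tau)\le\ell+O(\log\ell).$$
Hence $\mathbb E_\theta\tau=O(\ell)$, and the cost is at most $(\ell+O(\log\ell))\sum_k(c(\{k\})+\delta)$. Let $\ell\to\infty$ and $\delta\to0$.

**Testing rivals together.** Apply Lemma 1 to the set of all rivals. Choose $a>2$ such that
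$$A:=\frac{e^{a-2}-1}{a-2}>K,$$
and set $\gamma=\kappa/a$. Let $\xi_k=e_k(b,o)-1>-1$. For $s\in[0,1]$ and $u\ge1$, define
$$\Psi_k(s)=\int_0^s\frac{1-\mathbb E_\theta e^{-v\xi_k}}{v}\,dv,\qquad F_k(u)=\int_0^1\frac{1-e^{-su}}{s}\,e^{\Psi_k(s)/\gamma}\,ds.$$
For $y>-1$ we have $1-e^{-y}\ge y/(1+y)$. With the concavity of the logarithm, this gives
$$\Psi_k(s)\ge\mathbb E_\theta\log(1+s\xi_k)\ge s\kappa.$$

The function $F_k$ has three properties.

1. $F_k(u)=\log u+O(1)$ on $[1,\infty)$, because $e^{\Psi_k(s)/\gamma}=1+O(s)$.
2. $uF_k'(u)=\int_0^1ue^{-su}e^{\Psi_k(s)/\gamma}ds$ is positive. For $1\le u<2$ it exceeds $\int_0^1e^{(a-2)s}ds=A$.
3. For $u\ge2$, integration by parts gives
$$\mathbb E_\theta F_k(u+\xi_k)-F_k(u)=\int_0^1e^{-su}\,\Psi_k'(s)\,e^{\Psi_k(s)/\gamma}ds\ge\gamma\big(uF_k'(u)-1\big).$$

We choose the weight implicitly from a potential, in the spirit of NormalHedge (Chaudhuri et al., 2009):
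$$\Phi(Y)=\max_{0<w\le\min_kY_k}\Big\{A\log w+\sum_kF_k(Y_k/w)\Big\}.$$
By property 1 and $A>K$, the maximum is attained, and $\Phi(Y)\le A\log\max_kY_k+O(1)$.

Write $U_k=Y_k/w$. The derivative of the objective with respect to $\log w$ is $A-\sum_kU_kF_k'(U_k)$. By property 2, it is negative whenever some $U_k<2$. So at a maximizer, all $U_k\ge2$ and $\sum_kU_kF_k'(U_k)=A$.

In each round, use a maximizer $w$, draw $b\sim p$, and set $Y_k'=Y_k+w\xi_k$ for all rivals. Then (10) holds. Since $Y_k'>w$, the same $w$ is feasible in $\Phi(Y')$. Property 3 now gives
$$\mathbb E_\theta[\Phi(Y')\mid\text{past}]\ge\Phi(Y)+\gamma(A-K).$$

At the stopping time, $\max_kY_k=O(\ell^2e^\ell)$. Optional stopping therefore yields
$$\gamma(A-K)\,\mathbb E_\theta\tau\le A\ell+O(\log\ell).$$
Each round costs at most $(c_{\rm GL}+\delta)\kappa$. Letting $\ell\to\infty$ and $\delta\to0$, we get
$$c^\star\le\frac{a}{1-K/A}\,c_{\rm GL}.$$

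Let $\rho_K$ be the infimum of this factor over admissible $a$.

* The choice $a=2+2\log(2K)$ gives $A\ge e^{(a-2)/2}=2K$, so $\rho_K\le4\log(2eK)$.
* For large $K$, the choice $a=2+\log K+2\log\log K$ gives $K/A=O(1/\log K)$, so $\rho_K\le\log K+O(\log\log K)$.
* The condition $A>K$ forces $a>\log K$, so $\rho_K\ge\log K$. ∎

## E Proofs of the Separations

**Proof of Theorem 5.** Let $n=K-2$ and $0<\varepsilon<q<1$. The outcomes are $z\in\{0,1\}^n$, and the arms are as follows.

* Arm $0$ has loss $\varepsilon$ and sees nothing.
* Arm $k\in[n]$ has loss $z_k$ and sees nothing.
* A revealing arm has loss $1$ and sees $z$.

For (A1), add one outcome that gives all arms loss zero and shows them a special symbol. Assumption (A2) holds because of the revealing arm.

Under $\theta$, the coordinates of $z$ are independent Bernoulli$(q)$ variables. The winner is arm $0$, the rivals are the arms in $[n]$, and $g_k=\varepsilon$. So $\theta$ is regular. Data processing gives
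$$c_{\rm GL}=\frac{1-\varepsilon}{\mathrm{kl}(q,\varepsilon)},$$
with equality in the constraint when only coordinate $k$ is changed, to Bernoulli$(\varepsilon)$.

Let $\sigma$ be the number of reveals under $\theta$ until every coordinate has shown a $1$. It is a maximum of $n$ independent geometric variables. Comparison with exponential variables gives
$$\mathbb E\sigma\ge\frac{1+\frac12+\dots+\frac1n}{\log\frac1{1-q}}.$$

Take $\varepsilon$ small, let $L=\lceil\varepsilon^{-1}\log(1/\varepsilon)\rceil$, and consider the window $(t,Lt]$ for large $t$. Suppose its regret under $\theta$ is at most $\mathbb E\sigma$. Let $\mathcal E$ be the event that arm $0$ is played at least $Lt/2$ times in the window. Then $\Pr_\theta(\mathcal E)=1-o(1)$ as $t\to\infty$.

Let adversary $k$ follow $\theta$, except that $z_k=0$ after round $t$. This adversary is oblivious. The regret against arm $k$ is at least $\varepsilon(Lt/2)\Pr_k(\mathcal E)-t$. Since the algorithm is no-regret, $\Pr_k(\mathcal E)\le4/(\varepsilon L)$ for large $t$.

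Any history in which coordinate $k$ shows no $1$ in the window is at least as likely under adversary $k$ as under $\theta$. Let $N$ count the reveals in the window. Draw their results in advance, and define $\sigma$ from that sequence. A union bound over $k$ gives $\Pr_\theta(N<\sigma)\le5n/(\varepsilon L)$ for large $t$. By Cauchy–Schwarz,
$$\mathbb E_\theta N\ge\mathbb E\sigma-\sqrt{5n\,\mathbb E[\sigma^2]/(\varepsilon L)}.$$

Each reveal costs $1-\varepsilon$. So every late window costs at least $(1-o(1))\mathbb E\sigma$, where $o(1)$ now refers to $\varepsilon\to0$ with $n$ and $q$ fixed. Summing over windows,
$$\frac1{c_{\rm GL}}\liminf_T\frac{R_T(\theta)}{\log T}\ge(1-o(1))\,\mathbb E\sigma\cdot\frac{\mathrm{kl}(q,\varepsilon)}{\log L}=(1-o(1))\,q\,\mathbb E\sigma.$$
Choose $q$ small and then $\varepsilon$ small. ∎

**Proof of Theorem 8.** The arms are $x^*=(1+2\Delta,0)$ and $x_v=(1,v/d)$ for $v\in\{\pm1\}^d$. Let $\theta=(1/2,0)$, so that every $x_v$ has mean $1/2$ and gap $\Delta$. Spreading mass $2(d+1)/\Delta^2$ uniformly over the $x_v$ is feasible for $c_{\rm LS}$. Hence $4c_{\rm GL}\le c_{\rm LS}\le2(d+1)/\Delta$.

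Let $\varepsilon=16\Delta\le1/8$. Suppose that under $\theta$, the expected number of probes in $(t,3t]$ is at most $d^2/(64\varepsilon^2)$. We show that $R^{\rm adv}_{3t}\ge\Delta t$.

*The adversary.* Draw $u$ with density proportional to $e^{-\|u\|^2/2}$ on $[-1,1]^d$. Play $\theta$ until round $t$. In each later round $s$, play
$$\lambda_s=\big(\tfrac12,\ \varepsilon(u-\hat u_s)\big),$$
where $\hat u_s$ is the posterior mean of $u$ given the learner's history before round $s$. This defines the process recursively, and all means stay in $[1/4,3/4]$. Subtracting the posterior mean is the device by which the insider stays hidden in Kyle (1985).

Averaged over $u$, every probe returns a fair bit given the past. So the history has *exactly* its law under $\theta$, and the learner's expected reward in each round is at most $1/2+\Delta$.

*The posterior moves slowly.* A probe of $x_v$ multiplies the posterior density by $1\pm2\varepsilon\langle v,u-\hat u_s\rangle/d$. This is a positive affine function of $u$. The posterior is therefore always a standard Gaussian density times a log-concave function. By the inequality of Brascamp and Lieb (1976), any such law has covariance $\Sigma\preceq I$.

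The probe moves $\hat u$ by $\pm2\varepsilon\Sigma v/d$, whose squared norm is at most $4\varepsilon^2/d$. Plays of $x^*$ do not move it. Since $\hat u$ is a martingale starting at $0$, we get $\mathbb E\|\hat u_s\|^2\le d/16$ throughout the window.

*The regret.* Take the comparator $v=\mathrm{sign}(u)$. We have $\mathbb E|u_1|\ge1-e^{-1/2}>3/8$, and $\mathbb E|\langle v,\hat u_s\rangle|/d\le1/4$ by Cauchy–Schwarz. So in each round of the window, the expected reward of $x_v$ is at least
$$\tfrac12+\varepsilon\big(\tfrac38-\tfrac14\big)=\tfrac12+2\Delta.$$
Averaged over $u$, the regret at time $3t$ is at least $2t\Delta-t\Delta$. Some fixed $u$ achieves this bound, and it determines an adversary and a fixed comparator. Thus $R^{\rm adv}_{3t}\ge\Delta t$.

A no-regret algorithm must therefore make more than $d^2/(64\varepsilon^2)$ expected probes in every late window $(t,3t]$. Summing over windows gives
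$$\liminf_T\frac{R_T(\theta)}{\log T}\ge\frac{d^2}{2^{14}\,\Delta\log3}.$$

*Linear dueling.* We use a variant of the simulation in Gajane et al. (2015). To simulate the duel $(x,y)$ with one bandit play, pick one of the two arms uniformly. Report its reward if it is the first arm, and one minus its reward otherwise. The report has the correct law, and the expected bandit regret is twice the dueling regret. So the lower bound carries over, with a factor $1/2$.

For $c_{\rm GL}$, spread mass $2(d+1)/\Delta^2$ uniformly over the duels $(x^*,x_v)$. For any alternative $\lambda$, the function $D(v)=\langle x_v-x^*,\lambda-\theta\rangle$ is affine in $v$ and is at least $\Delta$ at some vertex of the cube. By Cauchy–Schwarz, its mean square over the cube is at least $\Delta^2/(d+1)$. By Pinsker's inequality, the duel $(x^*,x_v)$ has divergence at least $D(v)^2/2$. The allocation is therefore feasible in (1), and $c_{\rm GL}\le(d+1)/(2\Delta)$. ∎
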